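# Online Active Learning with Visible Queries: Exact Optimal F-scores for High-Dimensional Gaussian Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies online classification of an imbalanced stream under a query budget, when every queried example is shown to the user and counts as a positive prediction. This is the push and query evaluation of Zhang, Yang and Srinivasan; in their push evaluation, queries are hidden. We assume Gaussian features, a Gaussian prior on a linear target, a known threshold, and Gaussian label noise of known (possibly zero) variance. The stream length $T$ and the budget grow in proportion to the dimension $d$.

For both evaluations we determine the limit of the best F-score over all algorithms, and show that it is approached by querying an interval of margins. With hidden queries, the optimal interval is symmetric at every level of imbalance. With visible queries, it extends at least as far on the positive side, and all symmetric rules are strictly suboptimal once the optimal F-score exceeds twice the positive rate $\rho$.

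For noiseless labels and a sufficient budget, we obtain closed forms by letting $\rho\to0$ after $d\to\infty$. With hidden queries, $T=d\rho^{-1-\varepsilon}$ examples give an F-score tending to one. With visible queries and $T=\kappa d/(8\rho^2\ln^3(1/\rho))$, the optimal F-score tends to $\kappa/(1+\kappa)$, while that of Thompson sampling tends to zero.

**Keywords:** Online Learning; Query Budget; Imbalanced Data; F-score; Apple Tasting

## 1. INTRODUCTION

A filtering system often has only one source of labels: its user. To learn whether an item is relevant, it must show the item. When relevant items are rare, most such queries are false positives, so learning damages the score that it is meant to improve.

Zhang, Yang and Srinivasan [23] captured this by scoring a budgeted online learner in two ways. In *push evaluation* (PE), only its positive predictions enter the F-score. In *push and query evaluation* (PQE), its queries count as positive predictions too. They proposed querying the two sides of the decision boundary at different rates, and proved a weighted mistake bound for the Perceptron up to the time the budget runs out.

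Their work leaves three questions open. What is the best F-score under a budget? Must an optimal query rule be asymmetric? How much is lost by making queries visible? Bounds up to constant factors cannot settle these questions, since competing rules may differ only by such factors.

We answer all three for a Bayesian linear model with Gaussian features, with stream length and budget proportional to the dimension.

Firstly, we determine the limiting optimal F-score over all algorithms, as the value of a deterministic control problem that does not involve the dimension (Theorem 1). The same theorem gives the exact Bayes-optimal reward of cost-sensitive apple tasting in this model.

Secondly, we find the form of the optimal query rule (Theorem 2 and Corollary 1). It queries an interval of posterior margins. Under PE the interval is symmetric, however imbalanced the data. Under PQE it is strictly longer on the positive side whenever it contains examples that would not otherwise be shown. This must happen if the optimal F-score exceeds $2\rho$, where $\rho$ is the positive rate. Thus, for an optimal learner, it is the visibility of queries that calls for asymmetry.

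Thirdly, we solve the control problem for noiseless labels as $\rho\to0$ (Theorem 3). Visibility raises the stream length needed for a nontrivial F-score from at most $d\rho^{-1-\varepsilon}$, for any $\varepsilon>0$, to order $d/(\rho^2\ln^3(1/\rho))$. We give the limiting F-score across this transition. Thompson sampling needs a stream that is longer by at least a factor of order $\ln(1/\rho)$.

Section 2 reviews earlier work. Section 3 derives the optimal F-score and query rule, Section 4 treats rare classes, and Section 5 concludes. The appendix proves the description of the posterior that we use as a tool.

## 2. RELATED WORK

Margin-based selective sampling was analyzed in [5] and adapted to imbalanced streams in [23, 24]. These papers bound the mistakes of particular algorithms. Online optimization of the F-score and related metrics is studied in [4, 14], with all labels observed. We use the reduction from the F-score to a cost-sensitive objective from [17].

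PQE with an unlimited budget has the feedback of apple tasting [13]. Minimax rates for apple tasting appear in [18], and Thompson sampling is analyzed in [11]. Singhvi, Zou and Bhattacharjee [22] obtain the exact Bayes regret of high-dimensional Gaussian bandits, where the myopic rule is optimal to first order. In our problem the information in a label depends on the margin, and deliberate exploration can be indispensable.

High-dimensional active learning was studied by the replica method in [8, 21]. Cui and Lu [6] rigorously analyze a two-stage procedure. The closest setting to ours is that of Cui, Mignacco and Mori [7]. They optimize query schedules for a learner that uses each label for one training step, under a budget or a flat price per query. We optimize over all learners, and the price of a query depends on its label.

Diakonikolas, Kane and Ma [10] show that learning rare Gaussian halfspaces from a pool of polynomial size needs about $d/\rho$ labels, up to logarithmic factors. This obstacle underlies Theorem 3, which identifies the logarithmic factor and the constant in our order of limits.

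Proposition 1 below is an equation of the kind predicted for query by committee in [21]. For passive sampling it reduces to the fixed point equation established in [1]. Its proof uses incremental information and a Gaussian side channel, ideas from [15, 19]. Our device for discarding information is Blackwell's garbling [2].

## 3. OPTIMAL ONLINE ACTIVE LEARNING UNDER A QUERY BUDGET

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $N,S$ for independent standard normal variables. The letter $C$ denotes constants, and $o_P(1)$ denotes convergence to zero in probability as $d\to\infty$.

Fix $\theta\in\mathbb R$, $\sigma\ge0$ and $\tau,\beta>0$, all known to the learner. Let $T=\lfloor\tau d\rfloor$ and $B=\lfloor\beta d\rfloor$. Independently draw $\mathbf w\sim\mathcal N(0,I/d)$, $\mathbf x_t\sim\mathcal N(0,I)$ and $N_t\sim\mathcal N(0,1)$. The label is $y_t=1$ if $\mathbf w^\top\mathbf x_t+\sigma N_t\ge\theta$, and $y_t=-1$ otherwise. The fraction of positives converges in probability to
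$$\rho=\Phi\big(-\theta/\sqrt{1+\sigma^2}\big).$$

After seeing $\mathbf x_t$, a possibly randomized algorithm decides whether to show it ($M_t\in\{0,1\}$) and whether to query it ($Z_t\in\{0,1\}$). It then sees $y_t$ only if $Z_t=1$. We require $\sum_tZ_t\le B$. Under PQE we also require $M_t\ge Z_t$. The score is
$$F=\frac{2\sum_tM_t\mathbb I(y_t=1)}{\sum_t\mathbb I(y_t=1)+\sum_tM_t},\qquad 0/0=0 .$$

Let $\mathbf m_t$ be the posterior mean of $\mathbf w$ after round $t$, and $v_t\le1$ the trace of its posterior covariance. The *margin* of $\mathbf x_t$ is
$$p_t=\mathbf m_{t-1}^\top\mathbf x_t=\|\mathbf m_{t-1}\|S_t .$$
Here $S_t$ is standard normal and independent of the past. If $\mathbf m_{t-1}=0$, we take $S_t$ to be the first coordinate of $\mathbf x_t$.

### 3.1 The Limiting Query Model

Put $k(x)=\varphi(x)^2/(\Phi(x)\Phi(-x))$. For $u,z\in(0,1]$ define
$$\eta(p,u)=\Phi\Big(\frac{p-\theta}{\sqrt{u+\sigma^2}}\Big),\qquad J(p,u,z)=\frac1{z+\sigma^2}\,\mathrm E\,k\Big(\frac{p-\theta+\sqrt{(u-z)_+}\,N}{\sqrt{z+\sigma^2}}\Big).$$
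The function $\eta$ is the probability of a positive label at margin $p$ and variance $u$. The function $J$ is the value of that label once the variance has fallen to $z$.

**PROPOSITION 1.** *Let $v_*=e^{-3}4^{-\tau}$. For every sequence of algorithms, $\min_tv_t\ge v_*$ with probability tending to one. Moreover, uniformly in $i\le t\le T$,*
$$\|\mathbf m_t\|^2=1-v_t+o_P(1),\qquad v_t\le v_i+o_P(1),\tag{1}$$
$$\frac1d\sum_{i\le T}M_i\big(\mathbb I(y_i=1)-\eta(p_i,v_{i-1})\big)=o_P(1),\tag{2}$$
$$\frac1{v_t}-1=\frac1d\sum_{i\le t}Z_iJ(p_i,v_{i-1},v_t)+o_P(1).\tag{3}$$

The proof is in the appendix.

Mills' ratio gives $k(x)\sim|x|\varphi(x)$ as $|x|\to\infty$. For $z$ bounded away from zero, $J$ is bounded, uniformly continuous and Lipschitz in $p$, and it vanishes uniformly as $|p|\to\infty$. We need three more properties.

**LEMMA 1.** *Let $0<z\le u\le1$.*

*(a) $J$ is a positive, strictly decreasing function of $|p-\theta|$.*

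*(b) $J$ is nonincreasing in $z$, and $zJ$ is nondecreasing in $z$.*

*(c) $zJ\le\min\{1,C\sqrt{z/u}\}$.*

PROOF. Let $\psi=\varphi/\Phi$ and $R=-\psi'=\psi\cdot(\psi+x)$. It is classical that $0<R<1$ [20]. Write $\langle h\rangle=\Phi(x)h(x)+\Phi(-x)h(-x)$. Differentiating $k=\varphi(x)(\psi(x)+\psi(-x))$ gives
$$k=\langle R\rangle,\qquad k''+xk'=-2\langle R(1-R)\rangle\in[-2k,0).$$
Thus $e^{x^2/2}k'$ is strictly decreasing. Since $k$ is even, it decreases strictly in $|x|$. Gaussian convolution preserves this property, which proves (a).

Write $K(z)=(z+\sigma^2)J=\mathrm Ek(\xi)$, where $\xi$ is the argument of $k$ in the definition of $J$. Then
$$K'(z)=-\frac{\mathrm E[k''(\xi)+\xi k'(\xi)]}{2(z+\sigma^2)}\in\Big[0,\frac{K(z)}{z+\sigma^2}\Big],$$
which proves (b).

Finally, $k$ is integrable and $k\le k(0)<1$. Hence $K\le\min\{1,C\sqrt{(z+\sigma^2)/(u+\sigma^2)}\}$, which gives (c). □

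A *plan* consists of a nonincreasing function $v:[0,\tau]\to(0,1]$ and measurable functions $a,b:[0,\tau]\times\mathbb R\to[0,1]$. They represent the variance, the query probability and the show probability at time $r=t/d$. Put
$$P_r=S\sqrt{1-v(r)},\qquad\eta_r=\eta(P_r,v(r)),\qquad j_r(z)=\mathrm E[a(r,S)J(P_r,v(r),z)].$$
The plan is *feasible* if its query mass $\int_0^\tau\mathrm Ea(r,S)\,dr$ is at most $\beta$ and
$$\frac1{v(r)}-1\le\int_0^rj_{r'}(v(r))\,dr'\quad\text{for all }r.\tag{4}$$
Under PQE we also require $b\ge a$. A feasible plan is *tight* if (4) is always an equality. Its true positive mass and shown mass are
$$\mathrm{TP}=\int_0^\tau\mathrm E[b(r,S)\eta_r]\,dr,\qquad M=\int_0^\tau\mathrm Eb(r,S)\,dr.$$

A learner with variance $u'$ can imitate one with variance $u\ge u'$. Given its standardized margin $S'$, it sets
$$S=\nu S'+\sqrt{1-\nu^2}\,N,\qquad\nu=\sqrt{(1-u)/(1-u')},$$
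with fresh noise $N$, and with $\nu=1$ if $u'=1$. We call this *degrading* $S'$ from $u'$ to $u$. The margins $P'=S'\sqrt{1-u'}$ and $P=S\sqrt{1-u}$ differ by an $\mathcal N(0,u-u')$ variable independent of $S$. Therefore
$$\mathrm E[\eta(P',u')\mid S]=\eta(P,u),\qquad\mathrm E[J(P',u',z)\mid S]=J(P,u,z)\quad(z\le u').\tag{5}$$

**LEMMA 2.** *(a) Every feasible plan has $v\ge e^{-C\tau}$.*

*(b) For every feasible plan there is a tight plan with the same query mass, $\mathrm{TP}$ and $M$. Its variance satisfies $\tilde v\le v$, strictly wherever (4) is strict.*

*(c) A tight plan satisfies $v(r_1)-v(r_2)\le\int_{r_1}^{r_2}\mathrm Ea(r,S)\,dr$ for $r_1\le r_2$.*

PROOF. By (4) and Lemma 1(c), $v(r)^{-1/2}\le1+C\int_0^rv^{-1/2}$. Gronwall's inequality gives (a).

For $0<z\le v(r)$ let
$$D_r(z)=z\int_0^rj_{r'}(z)\,dr'-(1-z).$$
By Lemma 1, $D_r$ increases with slope at least one and tends to $-1$ at zero. Condition (4) says that $D_r(v(r))\ge0$. Hence $D_r$ has a unique root $\tilde v(r)\le v(r)$. This root is nonincreasing in $r$, because $D_r(z)$ is nondecreasing in $r$.

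Obtain $S$ by degrading $S'$ from $\tilde v(r)$ to $v(r)$. Set $\tilde a(r,S')=\mathrm E[a(r,S)\mid S']$, and define $\tilde b$ likewise. By (5), this preserves the three masses and also $j_r(z)$ for $z\le\tilde v(r)$. This proves (b).

For a tight plan, put $z=v(r_2)$. Then
$$v(r_1)-z\le-D_{r_1}(z)=D_{r_2}(z)-D_{r_1}(z),$$
and (c) follows from $zJ\le1$. □

To *freeze* a tight plan is to stop querying at some time and keep $v$ constant afterwards. The result is tight. By Lemma 2(c), $v$ changes by at most the discarded query mass.

### 3.2 The Optimal F-score

**THEOREM 1.** *Under either evaluation, the supremum of $\mathrm E F$ over all algorithms converges as $d\to\infty$ to*
$$F^*=\max_{\text{feasible plans}}\frac{2\,\mathrm{TP}}{\rho\tau+M}.$$
*More generally, let $\Psi$ be continuous on $[0,\tau]^2$. The supremum over algorithms of*
$$\mathrm E\,\Psi\Big(\frac1d\sum_tM_t\mathbb I(y_t=1),\ \frac1d\sum_tM_t\Big)$$
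*converges to the maximum $\Psi^*$ of $\Psi(\mathrm{TP},M)$ over feasible plans.*

**Remark:** No restriction is placed on the update rule, memory or running time. Under PQE with $\beta\ge\tau$, the choice $\Psi=\mathrm{TP}-\chi M$ gives the Bayes-optimal reward of apple tasting with cost $\chi$ per shown item. Algorithm 1 approaches the optimum as $\varepsilon\to0$.

> **Algorithm 1** Following a Tight Plan
>
> **Input:** a tight plan $(v,a,b)$ and $\varepsilon>0$
>
> Query and show the first $t_0=\lceil\varepsilon d\rceil$ examples.
>
> **for** $t=t_0+1,\dots,T$ **do**
> 1. Draw $r$ uniformly from $[(t-t_0-1)/d,\,(t-t_0)/d]$.
> 2. If $v_{t-1}>v(r)$ or the budget is spent, *fail*: query and show nothing more.
> 3. Receive $\mathbf x_t$. Degrade $S_t$ from $v_{t-1}$ to $v(r)$, obtaining $S$.
> 4. Draw $\omega$ uniformly from $[0,1]$. Query if $\omega<a(r,S)$, and show if $\omega<b(r,S)$.
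> 5. Update the posterior if a label was received.
>
> **end for**

PROOF. The number of positives is $(\rho\tau+o_P(1))d$, so it suffices to prove the statement about $\Psi$. We use two standard facts.

The first is compactness. Any sequence of plans with $v$ bounded away from zero has a subsequence along which $v$ converges pointwise (Helly's theorem) and $a,b$ converge weak-\*. All integrals defining the masses and (4) then converge, since their kernels converge in $L^1$. With Lemma 2(a), this shows that the maximum is attained.

The second is Doob's inequality. A sum of $O(d)$ bounded adapted terms, divided by $d$, is within $o_P(1)$ of the corresponding sum of conditional means, uniformly in time. For the terms $Z_iJ(p_i,v_{i-1},z)$, a finite net makes this uniform over $z$ bounded away from zero. By (1), we may also replace $p_i$ by $S_i\sqrt{1-v_{i-1}}$ in these sums.

*Upper bound.* Given an algorithm and $r\in[(t-1)/d,t/d)$, set
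$$v(r)=\min_{i<t}v_i,\qquad a(r,s)=\Pr(Z_t=1\mid\text{past},S_t=s).$$
Define $b$ likewise from $M_t$. Extend this random plan to $[0,\tau]$ with $a=b=0$ and $v$ constant.

By Proposition 1 and the second fact, the plan meets the budget and satisfies (4) with equality, both up to $o_P(1)$. Its masses $\mathrm{TP}$ and $M$ are within $o_P(1)$ of the algorithm's normalized counts.

Suppose that, along a subsequence, the algorithm scores at least $\Psi^*+\delta$ with probability at least $\delta$. Choose one outcome for each $d$ with such a score, so that all the errors tend to zero. A limit of the resulting plans is tight and scores more than $\Psi^*$. This is a contradiction.

*Lower bound.* Take a tight optimal plan. If necessary, freeze it so that its query mass is at most $\beta-2\varepsilon$. The change in its score vanishes as $\varepsilon\to0$. Run Algorithm 1 on this plan. With probability tending to one, the budget is never spent.

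Suppose no failure has occurred through round $t\ge t_0$. Put
$$r=(t-t_0)/d,\qquad z=\min\{v(r),v_0,\dots,v_t\}.$$
By (1) and Lemma 2(c), $z=v_t+o_P(1)$.

The first $t_0$ queries contribute at least a positive constant to the sum in (3), since $J$ is bounded below on compact sets. By (5), the later queries contribute $\int_0^rj_{r'}(z)\,dr'+o_P(1)$. Hence $D_r(z)\le-\delta+o_P(1)$ for some $\delta=\delta(\varepsilon)>0$.

Now $D_r(v(r))=0$, and the functions $D_r$ are equicontinuous away from zero. So $v_t\le v(r)-\delta'+o_P(1)$ for some $\delta'>0$ independent of $t$, and round $t+1$ does not fail. The errors are uniform in $t$, so this induction holds on a single event of probability tending to one.

By (2) and (5), the normalized counts are then within $\varepsilon+o_P(1)$ of $\mathrm{TP}$ and $M$. Let $\varepsilon\to0$. □

### 3.3 The Optimal Asymmetric Query Model

Put $\chi=F^*/2\in(0,1/2]$. As in [17], a plan attains $F^*$ exactly when it maximizes $U=\mathrm{TP}-\chi M$, whose maximum is $\chi\rho\tau$.

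Given $v$ and $a$, it is best to show the examples with $\eta_r>\chi$, together with the queried examples under PQE. With this choice of $b$,
$$U=\int_0^\tau\mathrm E(\eta_r-\chi)_+\,dr-\mathbb I(\text{PQE})\int_0^\tau\mathrm E[a(r,S)(\chi-\eta_r)_+]\,dr.\tag{6}$$
We call the subtracted term the *exploration cost*.

**THEOREM 2.** *Let a tight plan attain $F^*$. For almost every $r$ with $v(r)<1$ there are $0\le c_-(r)\le c_+(r)\le\infty$ such that, almost surely,*
$$a(r,S)=\mathbb I\big(\theta-c_-(r)\le P_r\le\theta+c_+(r)\big).$$
*Say that the plan explores at such a time if $\eta(\theta-c_-(r),v(r))<\chi$.*

*(a) Under PE, $c_-=c_+$ almost everywhere.*

*(b) Under PQE, $c_-<c_+$ at almost every time at which the plan explores.*

*(c) Under PQE, if $F^*>2\rho$, the plan explores on a set of positive measure.*

**Remark:** Showing every example scores $2\rho/(1+\rho)$, so for rare classes the condition in (c) asks for little more than this trivial score. The ordering $c_-\le c_+$ is opposite to the one recommended in [23] for a negative majority. There is no conflict with their bound. They use asymmetry to reweight a fixed Perceptron update, whereas we optimize the update as well.

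PROOF. *Step 1: an optimal plan cannot have (4) strict throughout a final interval $(r_0,\tau]$.*

Suppose it does. Apply Lemma 2(b) and then choose the best $b$. Let $\tilde\eta_r$ be the new label probability.

On $(r_0,\tau]$ we have $\tilde v<v$. Given $S$, the variable $\tilde\eta_r$ therefore has mean $\eta_r$ and falls on each side of $\chi$ with positive probability. Thus
$$\mathrm E[(\tilde\eta_r-\chi)_+\mid S]>(\eta_r-\chi)_+ .$$
The weak inequality holds at all other times. Under PE, this increases $U$.

Under PQE the integrand of (6) equals $\mathrm E[a(\eta_r-\chi)+(1-a)(\eta_r-\chi)_+]$. So $U$ increases unless $a=1$ almost everywhere on $(r_0,\tau]$. In that case, freeze the tightened plan at some $r_1\in(r_0,\tau)$. Since $\tilde v(r_1)<1$, the integrand after $r_1$ rises strictly, from $\rho-\chi$ to $\mathrm E(\tilde\eta_{r_1}-\chi)_+$. Each case contradicts optimality.

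*Step 2: intervals.* At times with $v(r)<1$, rearrange the query rule while keeping its mass.

- Under PE, use the interval centered at $\theta$.
- Under PQE, move the mass on each side of $\theta$ into an interval adjacent to $\theta$. If the left interval is longer, use the centered interval of the same total mass instead.

By Lemma 1(a), any actual change strictly increases $j_r(z)$ for every $z\le v(r)$. The exploration cost does not increase, because $(\chi-\eta)_+$ is nonincreasing in the margin and vanishes above $\theta$.

A change on a set of times of positive measure would therefore give an optimal plan that contradicts Step 1. This proves the interval form and (a).

*Step 3: strict asymmetry.* Suppose that under PQE the plan explores with $c_-=c_+$ on a set $E$ of positive measure. Shrink $E$ so that, for some $\delta>0$, we have $v\le1-\delta$ and $\eta(\theta-c_-,v)\le\chi-\delta$ on $E$. We may also assume that either $c_-\le1/\delta$ throughout $E$, or $c_-=\infty$ throughout $E$.

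At each time in $E$, remove probability mass $\varepsilon$ from the left end of the interval. In the finite case, add the same mass at the right end. The exploration cost falls by at least $\delta\varepsilon|E|/2$ for small $\varepsilon$.

In the finite case, the removed and added margins lie within $O(\varepsilon)$ of mirror images about $\theta$. Hence $j_r(z)$ falls by $O(\varepsilon^2)$. In the infinite case it falls by $o(\varepsilon)$, since $J$ vanishes at infinity. These bounds are uniform over $r\in E$ and $z\in[v(\tau),v(r)]$, and $j_r(z)$ is bounded below on that range. So the new $j_r$ is at least $(1-\zeta)$ times the old one, with $\zeta=o(\varepsilon)$.

Now stretch time by the factor $1/(1-\zeta)$, which restores (4). Stop querying and hold $v$ constant once the query mass reaches $\beta$. Finally, cut the plan at time $\tau$.

Stretching and cutting change $U$ by $O(\zeta)$. The discarded queries correspond to mass $O(\zeta)$ in the original plan. By Lemma 2(c), holding $v$ constant therefore changes it by $O(\zeta)$, at values near $v(\tau)<1$. There $\mathrm E(\eta_r-\chi)_+$ is Lipschitz in $v$.

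The new plan is feasible and gains at least $\delta\varepsilon|E|/2-O(\zeta)>0$. This proves (b).

*Step 4: exploration is necessary.* Let $\chi>\rho$, and suppose the plan explores only on a null set. Put $q=1-v$.

Since $\eta$ is Lipschitz for variances in $[v(\tau),1]$ and $\eta(0,1)=\rho$, we have $\mathrm E(\eta_r-\rho)^2\le Cq(r)$. Where $q>0$, Chebyshev's inequality gives, for almost every $r$,
$$\mathrm Ea(r,S)\le\Pr(\eta_r\ge\chi)\le Cq(r).$$
Where $q=0$, tightness forces $a=0$ almost everywhere.

Lemma 2(c) now gives $q(r)\le C\int_0^rq$, so $q\equiv0$. Then $\mathrm{TP}=\rho M$ and $F^*<2\rho$, a contradiction. □

Call an algorithm *symmetric* if, given the past, its query probability is a function of $|p_t-\theta|$. This includes the four baseline query models of [23] applied to $p_t-\theta$, with arbitrary adaptive tuning.

**COROLLARY 1.** *(a) Under either evaluation, $F^*$ is approached by algorithms that query exactly when $p_t$ lies in an interval chosen before $\mathbf x_t$ is seen. Under PE the intervals can be centered at $\theta$.*

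*(b) Under PQE with $F^*>2\rho$, the best expected F-score of symmetric algorithms has limit superior strictly below $F^*$.*

PROOF. (a) In each round of Algorithm 1, the query probability is a function of $p_t$. Replace it by its rearrangement from Step 2, and use the best show rule. The query rate is unchanged. Neither the conditional mean of $Z_tJ$ nor that of $M_t(\eta-\chi)$ decreases. The lower bound proof of Theorem 1 thus applies with inequalities, and gives a value of $U$ arbitrarily close to $\chi\rho\tau$.

(b) Otherwise the upper bound proof of Theorem 1 yields a tight optimal plan that is a limit of plans of symmetric algorithms. Their query rules are invariant under $s\mapsto2\theta/\|\mathbf m_{t-1}\|-s$.

Where the limit has $v<1$, the centers of these reflections converge by (1). Reflected test functions then converge in $L^1$, so the weak-\* limit is symmetric about margin $\theta$. This contradicts Theorem 2(b) and (c). □

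## 4. RESULTS FOR HIGHLY IMBALANCED DATA

In this section $\sigma=0$ and $\theta\to\infty$, the limit $d\to\infty$ having been taken first. Put $\ell=\ln(1/\rho)$ and $q=1-v$. Then $\theta^2\sim2\ell$ and $\varphi(\theta)\sim\rho\theta$.

### 4.1 The Price of Visible Queries

**THEOREM 3.** *Let $\sigma=0$, $\rho\to0$ and $\tau=\rho^{-\gamma+o(1)}$ for a fixed $\gamma>1$. Fix $\varepsilon>0$ and put*
$$\beta_c=\frac1{4(\gamma-1)\rho\ell^3}.$$
*(a) If $\beta\le(1-\varepsilon)\beta_c$, then $F^*\to0$ under both evaluations.*

*(b) If $\beta\ge(1+\varepsilon)\beta_c$, then*
$$F^*_{\rm PE}\to1,\qquad F^*_{\rm PQE}=\frac{2\rho\tau}{2\rho\tau+\beta_c}+o(1).$$

**Remark:** Assume the budget condition in (b). For $1<\gamma<2$, the optimal F-score tends to one under PE and to zero under PQE. At $\tau=\kappa/(8\rho^2\ell^3)$, the PQE optimum tends to $\kappa/(1+\kappa)$. A larger budget does not change these limits.

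PROOF. *Upper bounds.* Fix $K>0$ and $\alpha$ with $\sqrt{\gamma-1}<\alpha<2\sqrt\gamma$. Consider a tight plan up to the first time $r_1$ at which $q=K^2\theta^{-4}$, or up to $\tau$ if there is no such time.

For $1-K^2\theta^{-4}\le z\le u\le1$ and $0\le p\le C/\theta$, we have uniformly
$$J(p,u,z)=(1+o(1))\rho\theta^2e^{\theta p},\qquad\eta(p,u)=O(\rho).\tag{7}$$
Indeed, the argument of $k$ is $p-\theta+O(\theta^{-2}(1+|N|))$. The first estimate then follows from $k(x)\sim|x|\varphi(x)$ by dominated convergence, with a dominating function $Ce^{C|N|}$ for the ratio. The second follows from Mills' ratio.

Examples with $S>2\sqrt\gamma\,\theta$ have total mass at most $\rho^{3\gamma+o(1)}$. By (7), those with $\alpha\theta<S\le2\sqrt\gamma\,\theta$ contribute at most
$$C\rho\theta^2\tau\,\Phi(-\alpha\theta)=\rho^{\alpha^2-(\gamma-1)+o(1)}$$
to the right side of (4). So both groups contribute $o(\theta^{-4})$.

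Let $A(r)$ be the query mass spent by time $r$. Applying Lemma 1(a) and (7) to the remaining examples gives
$$q(r)\le Q(r):=o(\theta^{-4})+(1+o(1))\rho\theta^2\int_0^re^{\alpha\theta^2\sqrt q}\,dA,$$
where the error terms are positive and independent of $r$ and of the plan. Hence $e^{-\alpha\theta^2\sqrt Q}\,dQ\le(1+o(1))\rho\theta^2\,dA$. If $r_1$ exists, integration yields
$$A(r_1)\ge\frac{2-o(1)}{\alpha^2\rho\theta^6}\int_0^{\alpha K}xe^{-x}\,dx.$$
Given $\delta>0$, take $K$ large and $\alpha$ close to $\sqrt{\gamma-1}$. Then $A(r_1)\ge(1-\delta)\beta_c$ for small $\rho$.

By (7), showing mass $M_1$ during this initial period yields true positive mass at most $O(\rho)M_1+o(1)$. Since $\rho\tau\to\infty$, the F-score is $o(1)$ whenever $r_1$ does not exist. This proves (a).

If $r_1$ exists under PQE, then $M_1\ge A(r_1)$. The false positive mass $\mathrm{FP}=M-\mathrm{TP}$ is therefore at least $(1-2\delta)\beta_c$. As $\mathrm{TP}\le\rho\tau$,
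$$\frac{2\,\mathrm{TP}}{\rho\tau+\mathrm{TP}+\mathrm{FP}}\le\frac{2\rho\tau}{2\rho\tau+(1-2\delta)\beta_c}.$$

*Lower bounds.* Fix $0<\alpha<\sqrt{\gamma-1}$. We construct a plan that raises $q$ from $0$ to $1-\theta^{-3}$.

Let $s(q)$ be the median of $\theta\sqrt q$, $\alpha\theta$ and $\theta/\sqrt q$. At level $q$, query when $S\in[s(q)-\theta^{-4},s(q)]$. Define time as a function of $q$ by
$$\frac{d(1/v)}{dr}=\mathrm E[a\,J(P_r,v,v)].$$
Lemma 1(b) gives $J(p,u,z)\ge J(p,u,u)$, so (4) holds.

Put
$$\xi(q)=\frac{\theta-s(q)\sqrt q}{\sqrt{1-q}}\in\big[0,\theta\sqrt{1-q}\big].$$
On queried examples, $|P_r-\theta|/\sqrt v\le\xi(q)+\theta^{-5/2}$. The query mass therefore satisfies
$$dA\le\frac{(1+o(1))\,dq}{(1-q)\,k(\xi(q))}.\tag{8}$$

Given a small $\delta>0$, choose a constant $q_0\in(0,\delta)$ such that for $q\le q_0$,
$$s(q)=\alpha\theta,\qquad\xi\ge(1-\delta)\theta,\qquad\theta^2-\xi^2\ge2(1-\delta)\alpha\theta^2\sqrt q.$$
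This range contributes at most
$$\frac{1+O(\delta)}{\rho\theta^2}\int_0^\infty e^{-(1-\delta)\alpha\theta^2\sqrt q}\,dq=\frac{2+O(\delta)}{\alpha^2\rho\theta^6}$$
to the query mass.

For $q>q_0$ we have $1/k(\xi)\le\rho^{-(1-q_0)+o(1)}$. Also $\int dq/(1-q)\le3\ln\theta$. So this range contributes $o(\beta_c)$. By the choice of $\alpha$ and $\delta$, the total query mass $A$ can be made at most $(1+\varepsilon')\beta_c$, for any fixed $\varepsilon'>0$.

Next we bound the time used. The query rate is at least $\theta^{-4}\varphi(s(q))$. Levels with $s(q)\le\alpha\theta$ therefore take total time at most $\rho^{-1-\alpha^2+o(1)}=o(\tau)$.

At all other levels $s(q)=\theta\sqrt q$, so $s^2+\xi^2=\theta^2$. Since $k\ge\varphi/C$, (8) shows that these levels take time at most $\rho^{-1+o(1)}=o(\tau)$.

During this learning phase, show only the queried examples under PQE, and nothing under PE. Afterwards keep $v=\theta^{-3}$, stop querying, and show when $P_r\ge\theta$.

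The show rate is then $(1+o(1))\rho$. Margins in $[\theta,\theta+\theta^{-5/4}]$ have probability $o(\rho)$, and above that interval $\eta_r\ge\Phi(\theta^{1/4})$. Hence
$$\mathrm{TP}\ge(1-o(1))\rho\tau,\qquad M\le(1+o(1))\rho\tau+\mathbb I(\text{PQE})A.$$
Letting $\varepsilon'\to0$ proves (b). □

### 4.2 Comparison with Thompson Sampling

Thompson sampling draws $\mathbf w'$ from the posterior in each round. It shows and queries $\mathbf x_t$ when $\mathbf w'^\top\mathbf x_t\ge\theta$.

**PROPOSITION 2.** *Let $\sigma=0$, $\beta\ge\tau$ and $\tau=o(\rho^{-2}\ell^{-2})$. Then Thompson sampling has $\limsup_{d\to\infty}\mathrm EF=O(\rho)$.*

**Remark:** At $\tau=\rho^{-2}\ell^{-5/2}$, the optimal F-score under PQE tends to one, while that of Thompson sampling tends to zero.

PROOF. Thompson sampling queries with the posterior probability of a positive label. By Lemma 4 in the appendix and the proof of Theorem 1, it suffices to consider tight plans with $a=b=\eta_r$.

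While $q\le\theta^{-2}$ and $z\ge1-\theta^{-2}$, the arguments of $\Phi$ and $k$ in $\eta$ and $J$ lie within $C(1+|S|+|N|)/\theta$ of $-\theta$. Thus
$$\eta_r\le C\rho e^{C|S|},\qquad J(P_r,v(r),z)\le C\rho\theta^2e^{C|S|}.$$
Now (4) gives $q(r)\le C\rho^2\theta^2\tau=o(\theta^{-2})$, so $q$ never reaches $\theta^{-2}$. Therefore $\mathrm{TP}=\int\mathrm E\eta_r^2\,dr\le C\rho^2\tau$, and the F-score is $O(\rho)$. □

## 5. CONCLUSIONS

For high-dimensional Gaussian streams with a Gaussian prior, we have determined the optimal F-score under a query budget, with hidden and with visible queries. Hidden queries call for a symmetric interval of margins. Visible queries make the interval asymmetric whenever the learner explores. For rare noiseless classes, they also make the required stream length nearly quadratic in $1/\rho$.

The results are asymptotic and assume that the model parameters are known. We have not analyzed convergence rates or running time. At a fixed level of imbalance, the interval widths are characterized as maximizers rather than in closed form.

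## APPENDIX

## A. PROOF OF PROPOSITION 1

Write $f(\mathbf w^\top\mathbf x)$ for the probability of a positive label. Both $f$ and $1-f$ are monotone and log-concave.

Call a probability measure $\mu$ *admissible* if its density is $e^{-d\|\mathbf w\|^2/2}$ times a log-concave function. Decisions depend only on observed data and independent coins. So each posterior is proportional to the prior times the likelihoods of the queried labels, and is admissible.

For admissible $\mu$, the Brascamp–Lieb inequality [3] states that
$$\mathrm{Var}_\mu\,g\le d^{-1}\mathrm E_\mu\|\nabla g\|^2.\tag{9}$$
Let $\mathbf m$ be the mean of $\mu$ and $v$ the trace of its covariance. Then $\mathrm{Cov}_\mu\preceq I/d$, $v\le1$ and $\mathrm{Var}\|\mathbf w-\mathbf m\|^2\le4/d$.

Below, $\mathbf x$ is an independent standard Gaussian vector.

### A.1 Random projections

The first lemma is a quantitative form of the projection theorem of [9].

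**LEMMA 3.** *Let a random vector $\mathbf u$ satisfy $\mathrm E\mathbf u\mathbf u^\top\preceq2I/d$ and $\mathrm E\big|\|\mathbf u\|^2-a\big|\le4/\sqrt d$, where $a\in[0,1]$. Let $W(\mathbf x)$ be the Wasserstein-1 distance between $\mathcal N(0,a)$ and the law of $\mathbf u^\top\mathbf x$ given $\mathbf x$. Then $\mathrm EW(\mathbf x)\le Cd^{-1/12}$.*

PROOF. Let $\mathbf u'$ be an independent copy of $\mathbf u$, so that $\mathrm E(\mathbf u^\top\mathbf u')^2\le4/d$. The mean squared difference of the two characteristic functions at $s$ is
$$\mathrm Ee^{-s^2\|\mathbf u-\mathbf u'\|^2/2}-2e^{-s^2a/2}\,\mathrm Ee^{-s^2\|\mathbf u\|^2/2}+e^{-s^2a}\le\min\{4,Cs^2/\sqrt d\}.$$
Divide by $s^2$ and integrate. By Plancherel's identity, the squared $L^2$ distance between the distribution functions has mean at most $Cd^{-1/4}$.

Their $L^1$ distance is $W$. Using Cauchy–Schwarz on $[-R,R]$ and Chebyshev's inequality outside it, we get $\mathrm EW\le C\sqrt R\,d^{-1/8}+3/R$. Take $R=d^{1/12}$. □

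**LEMMA 4.** *Uniformly over admissible $\mu$ with $v$ bounded away from zero, and over functions $h$ with $|h|\le1$,*
$$\mathrm E_{\mathbf x}\Big|\mathrm E_\mu\big[h(\mathbf w)\big(f(\mathbf w^\top\mathbf x)-\eta(\mathbf m^\top\mathbf x,v)\big)\big]\Big|\to0.$$

PROOF. By linearity it suffices to treat $1\le h\le2$. The probability measure $h\mu/\mathrm E_\mu h$ is at most $2\mu$. Under it, Lemma 3 applies to $\mathbf u=\mathbf w-\mathbf m$ with $a=v$.

The Kolmogorov distance to $\mathcal N(0,v)$ is at most $Cv^{-1/4}W^{1/2}$. This distance bounds the difference in expectation of every translate of the monotone function $f$. □

### A.2 The effect of one label

For $\lambda>0$, consider an auxiliary observation $\mathbf Y=\lambda\mathbf w+\sqrt{\lambda/d}\,\mathbf g$, where $\mathbf g$ is standard Gaussian. The learner never sees it.

The law of $\mathbf w$ given $\mathbf Y$ is admissible, with covariance $\Sigma_{\mathbf Y}\preceq I/(d(1+\lambda))$. Let $\mathbf m_{\mathbf Y}$ be its mean, and put
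$$V(\lambda)=\mathrm E\,\mathrm{tr}\,\Sigma_{\mathbf Y},\qquad G(\lambda)=\frac2dI(\mathbf w;\mathbf Y),$$
with $V(0)=v$ and $G(0)=0$.

The Gaussian channel identities [12, 16] state that $G'=V$ and $V'=-d\,\mathrm E\,\mathrm{tr}\,\Sigma_{\mathbf Y}^2$. Thus $V^2\le-V'\le V/(1+\lambda)$. So $V$ is decreasing and 1-Lipschitz, and
$$\frac v{1+\lambda}\le V(\lambda)\le\frac1{1/v+\lambda}.\tag{10}$$

The map $\mathbf Y\mapsto\mathbf m_{\mathbf Y}$ has Jacobian $d\,\Sigma_{\mathbf Y}\preceq I/(1+\lambda)$. The law of $\mathbf Y$ has Poincaré constant at most $(\lambda^2+\lambda)/d$. Hence the law of $\mathbf m_{\mathbf Y}$ also satisfies (9).

It follows that $\|\mathbf m_{\mathbf Y}-\mathbf m\|^2$, whose mean is $v-V(\lambda)$, has variance at most $4/d$. Since
$$\mathrm{tr}\,\Sigma_{\mathbf Y}=\mathrm E\big[\|\mathbf w-\mathbf m\|^2\mid\mathbf Y\big]-\|\mathbf m_{\mathbf Y}-\mathbf m\|^2,$$
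we also have $\mathrm E|\mathrm{tr}\,\Sigma_{\mathbf Y}-V(\lambda)|\le4/\sqrt d$.

Let $H$ be the binary entropy in nats. For $z\le u$ define
$$\Gamma(p,u,z)=H(\eta(p,u))-\mathrm EH\big(\eta(p+\sqrt{u-z}\,N,z)\big)=\frac12\int_z^uJ(p,u,z')\,dz',$$
and put $\Gamma=0$ for $z>u$. The second equality is Itô's formula for the martingale $s\mapsto\eta(p+W_s,u-s)$, where $W_s$ is a Brownian motion, together with $H''(x)=-1/(x(1-x))$.

**LEMMA 5.** *Fix $\lambda>0$. Let $y$ be the label of $\mathbf x$, and let $\Delta$ be the decrease in $I(\mathbf w;\mathbf Y)$ when $\mu$ is replaced by its posterior given $(\mathbf x,y)$. Uniformly over admissible $\mu$ with $v\ge v_*$,*
$$\mathrm E_{\mathbf x}\big|\mathrm E[\Delta\mid\mathbf x]-\Gamma(\mathbf m^\top\mathbf x,v,V(\lambda))\big|\to0,\qquad\mathrm E\Delta^2=o(d).$$

PROOF. Let $g(\mathbf w)=\mathrm{KL}(P_{\mathbf Y|\mathbf w}\,\|\,P_{\mathbf Y})$ and $\hat g=(g-\mathrm E_\mu g)/\sqrt d$. For fixed $\mathbf x$, the chain rule gives
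$$\Delta=\mathrm{KL}(P_{\mathbf Y|y}\,\|\,P_{\mathbf Y})-\sqrt d\;\mathrm E[\hat g\mid y].\tag{11}$$
Averaging over $y$ gives
$$I(y;\mathbf Y)=H(\Pr(y=1))-\mathrm EH(\Pr(y=1\mid\mathbf Y)).$$

Apply Lemma 4 with $h=1$, to $\mu$ and to the law given $\mathbf Y$. Together with the concentration of $\mathrm{tr}\,\Sigma_{\mathbf Y}$, this replaces the two probabilities by $\eta(\mathbf m^\top\mathbf x,v)$ and $\eta(\mathbf m_{\mathbf Y}^\top\mathbf x,V(\lambda))$, with vanishing mean error.

The function $H\circ\Phi$ is Lipschitz. So Lemma 3, with $\mathbf u=\mathbf m_{\mathbf Y}-\mathbf m$, replaces $\mathbf m_{\mathbf Y}^\top\mathbf x$ by $\mathbf m^\top\mathbf x+\sqrt{v-V(\lambda)}\,N$. This proves the first claim.

The first term in (11) lies between $0$ and $\ln(1/\Pr(y))$, so its second moment is bounded. It remains to show that $\mathrm E(\mathrm E[\hat g\mid\mathbf x,y])^2\to0$.

Differentiation gives $\nabla g=d\lambda(\mathbf w-\mathrm E[\mathbf m_{\mathbf Y}\mid\mathbf w])$. Hence $\mathrm E\|\nabla\hat g\|^4\le Cd^2$, and $g$ has at most quadratic growth. Applying (9) to $\hat g$ and to $\hat g^2$ gives $\mathrm E\hat g^2\le C$ and $\mathrm E\hat g^4\le C+C(\mathrm E\hat g^4)^{1/2}$. So $\mathrm E\hat g^4\le C$.

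Clip $\hat g$ to $[-K,K]$ and subtract the mean, obtaining $h$. Then $|h|\le2K$ and $\|\hat g-h\|_2\le C/K$. By Lemma 4,
$$\mathrm E(\mathrm E[h\mid\mathbf x,y])^2\le4K\,\mathrm E_{\mathbf x}\big|\mathrm E_\mu[h(\mathbf w)f(\mathbf w^\top\mathbf x)]\big|\to0.$$
Let $d\to\infty$ and then $K\to\infty$. □

### A.3 Completing the proof

*The lower bound on $v_t$.* Let $\Pi_t$ be the product of the predictive probabilities of the labels received through round $t$. Then $\mathrm E[1/\Pi_T]\le2^T$. With probability at least $1-e^{-d}$, we therefore have $\Pi_t\ge2^{-T}e^{-d}$ for all $t$.

The posterior density is at most $(d/2\pi)^{d/2}/\Pi_t$, and its entropy is at most $\frac d2\ln(2\pi ev_t/d)$. Hence $v_t\ge\Pi_t^{2/d}/e\ge v_*$ on this event. From now on we stop all sums when $v_t$ first falls below $v_*$.

*The first part of (1).* The martingale $\mathrm E[\|\mathbf w\|^2\mid\text{past}]$ equals $\|\mathbf m_t\|^2+v_t$. It has mean one and variance at most $2/d$. Apply Doob's inequality.

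*Equation (2).* Let $\bar M(\mathbf x)$ be the probability of showing $\mathbf x$ in round $i$, given the past. Condition on $\mathbf w$, on the past, and on all earlier labels, queried or not. The $i$th term of (2) then has mean
$$e_i(\mathbf w)=\mathrm E_{\mathbf x}\big[\bar M(\mathbf x)\big(f(\mathbf w^\top\mathbf x)-\eta(\mathbf m_{i-1}^\top\mathbf x,v_{i-1})\big)\big].$$
Lemma 4 with $h=\mathrm{sign}\,e_i$ shows that $\mathrm E|e_i|\to0$, uniformly in $i$. Subtracting these means leaves a martingale with bounded increments. This proves (2).

*The evolution of $G$.* Let $G_t$ and $V_t$ refer to the posterior after round $t$, and put $\Lambda=2/v_*$. By Lemma 5 and Doob's inequality,
$$G_t(\lambda)=G_0(\lambda)-\frac2d\sum_{i\le t}Z_i\,\Gamma(p_i,v_{i-1},V_{i-1}(\lambda))+o_P(1),\tag{12}$$
uniformly in $t$. Here we use only that $Z_i\le1$ is chosen before $y_i$ is seen. The martingale part has variance $d^{-2}\,T\,o(d)=o(1)$.

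The main terms in (12) are uniformly Lipschitz in $\lambda\in[0,\Lambda]$. So the largest error $e$ over all $t$ and all such $\lambda$ is $o_P(1)$.

*The Legendre transform.* For $z\in[v_*/2,1]$, put
$$L_t(z)=\max_{0\le\lambda\le\Lambda}\big(G_t(\lambda)-\lambda z\big)=\int_0^\infty(V_t(\lambda)-z)_+\,d\lambda.$$
By (10), the maximizer $\lambda_t$ satisfies $V_t(\lambda_t)=\min\{z,v_t\}$.

Let $0\le t-s\le\varepsilon d$. By (12), $|G_t-G_s|\le C(\varepsilon+e)$ on $[0,\Lambda]$. Their derivatives are 1-Lipschitz, so $|V_t-V_s|\le C\sqrt{\varepsilon+e}$.

The difference $L_t(z)-L_s(z)$ lies between the values of $G_t-G_s$ at $\lambda_s$ and at $\lambda_t$. At either point, and for $s<i\le t$,
$$V_{i-1}(\lambda)=\min\{z,v_{i-1}\}+O(\sqrt{\varepsilon+e}).$$
On the range in question, $\Gamma$ is Lipschitz in its last argument. Hence (12) gives
$$L_t(z)-L_s(z)=-\frac2d\sum_{s<i\le t}Z_i\,\Gamma(p_i,v_{i-1},z)+O\big(\varepsilon\sqrt{\varepsilon+e}+e\big).$$
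Sum over $O(1/\varepsilon)$ blocks, and let $d\to\infty$ and then $\varepsilon\to0$. Since $V_0(\lambda)=1/(1+\lambda)$, we obtain, uniformly in $t$ and $z$,
$$L_t(z)=\int_z^1\Big[\frac1{z'}-1-\frac1d\sum_{i\le t}Z_iJ(p_i,v_{i-1},z')\,\mathbb I(z'<v_{i-1})\Big]dz'+o_P(1).\tag{13}$$

*The second part of (1).* For $i\le t$, (13) gives $L_t(v_i)\le L_i(v_i)+o_P(1)=o_P(1)$. Since $V_t$ is 1-Lipschitz, $L_t(v_i)\ge\frac12(v_t-v_i)_+^2$. Hence $v_t\le v_i+o_P(1)$.

*Equation (3).* Fix $0<\delta<v_*/2$. We have $L_t(v_t)=0$, and (10) gives
$$0\le L_t(v_t-\delta)\le\delta\Big(\frac1{v_t-\delta}-\frac1{v_t}\Big)\le C\delta^2.$$
So the bracket in (13) has average $O(\delta)+o_P(1)$ over $[v_t-\delta,v_t]$.

By (1), all its indicators equal one on this interval, outside a part of length $o_P(1)$. The function $J$ is uniformly continuous there. Letting $d\to\infty$ and then $\delta\to0$ proves (3). □
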